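\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tau}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Data Dependent Regret Bounds\\ Against General Comparators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized selection algorithm of Gokcesu and Gokcesu, which competes with general comparator sequences under full or bandit feedback without knowing the scale of the losses. We give a short proof of their three regret theorems, with the algorithm and its tunings unchanged. After a rescaling, the updated weights are at most a geometric mean of an ordinary exponential update and uniform weights. One use of the inequality of arithmetic and geometric means, followed by one telescoping sum, then replaces the first eight lemmas of the original analysis. The bandit theorem follows by cutting the loss ranges at a single threshold, which also removes its logarithmic factor and gives an explicit constant.
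\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
In adversarial online learning \cite{book}, a player repeatedly picks one of $M$ arms and pays its loss. Afterwards, the player sees either all the losses (full feedback) or only the one paid (bandit feedback \cite{exp3}). Performance is measured by the regret, the excess loss over a comparator sequence of arms.

Gokcesu and Gokcesu \cite{source} treat arbitrary real losses and any comparator whose complexity under a Markov prior is at most $W$. With full feedback, their regret is $O((W\sum_t\Delta_t^2)^{1/2})$, where $\Delta_t$ is the loss range in round $t$. With bandit feedback over $T$ rounds, it is at most $MW$ times the sum of the $\lceil\sqrt{T/(MW)}\rceil$ largest two-round ranges, up to logarithmic factors.

The difficulty is that a loss may dwarf all earlier ones. The old learning rate $\eta_{t-1}$ is then too large for the usual quadratic bound on the exponential, although the current weights were built with it. Only the new rate $\eta_t$, chosen after the feedback, is small enough.

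\subsection{Comparisons}
Scale and translation invariant bounds against a fixed arm appear in \cite{cms,adahedge}. Markov priors on comparators, at a constant learning rate, are developed in \cite{hw,vovk,kdr}.

The work in \cite[Sec.~7.3]{cgls} combines fixed share with the device of raising the weights to the power $\eta_t/\eta_{t-1}$. It assumes losses in $[0,1]$ and charges round $t$ at the old rate, so the difficulty above does not arise.

The analysis in \cite{source} follows that of \cite{gg20} and is the only proof of these theorems that we know. It compares a logarithmic moment generating function at the two rates, rewrites it as a ratio of total weights, and applies Jensen's inequality to the denominator. It then telescopes the total weight and the comparator's weight separately. Its bandit argument also maximizes over the distribution of the round and arm with the largest loss estimate.

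Our argument is closest to those of Chernov and Zhdanov \cite{cz,chernov}, who keep a total weight below one under decreasing rates by concavity of a power. Termwise linear bounds on powered weights are used in \cite{gsv}. Geometric and arithmetic mixing with the initial weights are the entropic cases of dual and primal stabilization in \cite{fang}.

Our bandit moment calculation is the standard one, which \cite{hs} uses for an unknown but common loss range. The threshold is the classical way of expressing the sum of the $k$ largest entries of a vector; see, e.g., \cite{ot}.

\subsection{Contributions}
The algorithm, its tunings and the form of the bounds are due to \cite{source}. Our contribution is the proof. The factorization \eqref{eq:key} handles the feedback and the change of rate together, so the exponential is never estimated at the old rate. It yields \cite[Lemma~8]{source} directly. In the bandit setting, one threshold bounds all three error terms by the same quantity. Theorems~\ref{thm:1}--\ref{thm:3} below imply the theorems with the same numbers in \cite{source}, and no result from the literature is assumed.

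\subsection{Organization}
\begin{itemize}
\item Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:alg} recalls the algorithm.
\item Section~\ref{sec:regret} proves the bound common to both kinds of feedback.
\item Sections~\ref{sec:full} and~\ref{sec:bandit} deduce the full feedback and bandit theorems.
\end{itemize}

\section{Problem Description}\label{sec:problem}
There are $M\ge2$ arms and $T$ rounds. The losses $l_{t,m}$ are arbitrary real numbers, fixed in advance and unknown to the player. In round $t$, the player draws an arm $i_t$ from a distribution $q_t$ determined by the past. Full feedback reveals the vector $l_t$, and bandit feedback reveals $l_{t,i_t}$. The expected regret against a fixed sequence of arms $s_1,\dots,s_T$ is
\begin{align*}
R_T\triangleq\E\Big[\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t})\Big].
\end{align*}
The loss range in round $t$ is $\Delta_t\triangleq\max_ml_{t,m}-\min_ml_{t,m}$.

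\section{The Algorithm}\label{sec:alg}

\subsection{Equivalence Classes}
For each $t\geq1$, we are given a finite set $\Omega_t$ of classes, and each $\lambda\in\Omega_t$ recommends an arm $\lambda(1)$. Let $\Omega_0=\{\lambda_0\}$. The transition weights $\Tau(\lambda'|\lambda)\ge0$ from $\lambda\in\Omega_t$ to $\lambda'\in\Omega_{t+1}$ may depend on $t$, and they sum to at most one over $\lambda'$.

A comparator is a path $\Lambda_T=(\lambda_1,\dots,\lambda_T)$ with $\lambda_t\in\Omega_t$, and it plays $s_t=\lambda_t(1)$. With $N\triangleq\max_{0\le t<T}|\Omega_t|$, its complexity is
\begin{align*}
W(\Lambda_T)\triangleq\log N-\sum_{t=1}^T\log\Tau(\lambda_t|\lambda_{t-1}).
\end{align*}
Throughout, $W>0$ is a number given to the player, and $\Lambda_T$ is any path with $W(\Lambda_T)\le W$. Classes for switching, contextual and periodic comparators are described in \cite{source}.

\subsection{Weight Updates}
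Algorithm~\ref{alg} is the algorithm of \cite{source}. Its parameters are the exploration rates $\epsilon_t\in[0,1]$, the loss surrogates $\phi_t\in\mathbb{R}^M$ and the learning rates $\eta_t$, with $\eta_0=\eta_1$. Both $\phi_t$ and $\eta_t$ may depend on the feedback of round $t$.

\begin{algorithm}[t]
\caption{Generalized selection \cite{source}}\label{alg}
\begin{algorithmic}[1]
\State $w_1(\lambda)=\Tau(\lambda|\lambda_0)$ for $\lambda\in\Omega_1$
\For{$t=1,\dots,T$}
\State $\pi_t(\lambda)=w_t(\lambda)/\sum_{\lambda'\in\Omega_t}w_t(\lambda')$
\State $p_{t,m}=\sum_{\lambda\in\Omega_t:\,\lambda(1)=m}\pi_t(\lambda)$
\State $q_{t,m}=(1-\epsilon_t)p_{t,m}+\epsilon_t/M$
\State Draw $i_t\sim q_t$; form $\phi_t$ and $\eta_t$ from the feedback
\State $z_t(\lambda)=w_t(\lambda)\exp(-\eta_{t-1}\phi_{t,\lambda(1)})$
\State $w_{t+1}(\lambda')=\sum_{\lambda\in\Omega_t}\Tau(\lambda'|\lambda)\,z_t(\lambda)^{\eta_t/\eta_{t-1}}$
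\EndFor
\end{algorithmic}
\end{algorithm}

\section{Expected Cumulative Regret Analysis}\label{sec:regret}

\subsection{Notations and Definitions}
\begin{enumerate}
\item $\bar\phi_t\triangleq\sum_mp_{t,m}\phi_{t,m}$.
\item $v_t\triangleq\sum_mp_{t,m}\phi_{t,m}^2$ and $V_t\triangleq\sum_{t'\le t}v_{t'}$.
\item $d_t\triangleq\max_m\phi_{t,m}-\min_m\phi_{t,m}$ and $D_t\triangleq\max_{t'\le t}d_{t'}$.
\item $\E_t$ is the expectation given $i_1,\dots,i_{t-1}$.
\end{enumerate}

\subsection{A Useful Lemma}
The first result holds for every realization of the draws.

\begin{assumption}\label{ass:rates}
The rates $\eta_t$ are finite, positive and nonincreasing. For all $t$ and $m$, $-\eta_t\phi_{t,m}\le1$ and $\eta_td_t\le A$.
\end{assumption}

\begin{lemma}\label{lem:main}
Under Assumption~\ref{ass:rates}, Algorithm~\ref{alg} satisfies
\begin{align*}
\sum_{t=1}^T(\bar\phi_t-\phi_{t,s_t})\le\sum_{t=1}^T\eta_tv_t+\frac{W(\Lambda_T)+A}{\eta_T}.
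\end{align*}
\end{lemma}
\begin{proof}
Let $h_t(\lambda)=\eta_t(\bar\phi_t-\phi_{t,\lambda(1)})-\eta_t^2v_t$, so that $h_t\le A$. Since $e^x\le1+x+x^2$ for $x\le1$,
\begin{align*}
\sum_{\lambda\in\Omega_t}\pi_t(\lambda)e^{h_t(\lambda)}
\le e^{\eta_t\bar\phi_t-\eta_t^2v_t}(1-\eta_t\bar\phi_t+\eta_t^2v_t)\le1.
\end{align*}
With $r_t=\eta_t/\eta_{t-1}\in(0,1]$, the inequality of arithmetic and geometric means gives, pointwise on $\Omega_t$,
\begin{align}
y_t\triangleq\big(\pi_te^{h_t}\big)^{r_t}\Big(\frac{e^{h_t-A}}{N}\Big)^{1-r_t}
\le r_t\pi_te^{h_t}+\frac{1-r_t}{N}.\label{eq:key}
\end{align}
Hence every entry of $y_t$ is at most one. For $t<T$, so is the total mass of $y_t$, because $|\Omega_t|\le N$.

Both $y_t$ and $z_t^{r_t}$ are proportional to $\pi_t(\lambda)^{r_t}e^{-\eta_t\phi_{t,\lambda(1)}}$. Thus $\pi_{t+1}$ is obtained by applying the transitions to $y_t$ and normalizing. Normalizing a vector of mass at most one can only increase it. With $y_0(\lambda_0)=1$, we get
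\begin{align*}
\pi_t(\lambda_t)\ge\Tau(\lambda_t|\lambda_{t-1})\,y_{t-1}(\lambda_{t-1}),\qquad1\le t\le T.
\end{align*}
These numbers are positive since $W(\Lambda_T)<\infty$. Substituting in the definition of $y_t$ and taking logarithms,
\begin{align*}
\frac{\log y_t(\lambda_t)}{\eta_t}\ge{}&\frac{\log y_{t-1}(\lambda_{t-1})}{\eta_{t-1}}+\frac{\log\Tau(\lambda_t|\lambda_{t-1})}{\eta_{t-1}}\\
&+\bar\phi_t-\phi_{t,s_t}-\eta_tv_t\\
&-\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)(\log N+A).
\end{align*}
Summing over $t$ proves the lemma, since $y_T(\lambda_T)\le1$, $\log\Tau\le0$ and $\eta_{t-1}\ge\eta_T$.
\end{proof}

\subsection{Expected Cumulative Regret Bound}
All three tunings of \cite{source} have the following form.

\begin{assumption}\label{ass:tuning}
We have $\E_t[\phi_{t,m}]=l_{t,m}-\mu_t$, where $\mu_t$ does not depend on $m$, and
\begin{align*}
\eta_t=\min\big(\sqrt{W/V_t},\,1/B_t\big),
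\end{align*}
where $B_t$ is nondecreasing and $B_t\ge\max(d_t/W,-\phi_{t,m})$ for all $t$ and $m$.
\end{assumption}

This formula is infinite only while $V_t=B_t=0$, which forces $\phi_t=0$. We give these initial rounds the first finite rate, or rate $1$ if there is none. Their updates just apply the transitions, so this rate need not be known in advance.

\begin{lemma}\label{lem:tuned}
Under Assumption~\ref{ass:tuning}, Algorithm~\ref{alg} satisfies
\begin{align*}
R_T\le2\,\E\Big[\sqrt{WV_T}+\max\big(\sqrt{WV_T},WB_T\big)\Big]+\sum_{t=1}^T\epsilon_t\Delta_t.
\end{align*}
\end{lemma}
\begin{proof}
Drawing from $q_t$ instead of $p_t$ costs at most $\epsilon_t\Delta_t$, and $\mu_t$ cancels in $\E_t[\bar\phi_t-\phi_{t,s_t}]$. Hence
\begin{align*}
R_T\le\E\Big[\sum_{t=1}^T(\bar\phi_t-\phi_{t,s_t})\Big]+\sum_{t=1}^T\epsilon_t\Delta_t.
\end{align*}
The first sum vanishes if every $\phi_t$ is zero. Otherwise, apply Lemma~\ref{lem:main} with $A=W$, and note that $W/\eta_T=\max(\sqrt{WV_T},WB_T)$. Finally, as in \cite{acg}, whenever $v_t>0$,
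\begin{align*}
\eta_tv_t\le\sqrt W\,\frac{V_t-V_{t-1}}{\sqrt{V_t}}\le2\sqrt W\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big),
\end{align*}
so $\sum_t\eta_tv_t\le2\sqrt{WV_T}$.
\end{proof}

\section{Full Feedback Setting}\label{sec:full}
In both tunings of this section, $\phi_t$ is a translate of $l_t$, so $d_t=\Delta_t$. We write $Q\triangleq\sum_{t=1}^T\Delta_t^2$.

\begin{remark}\label{rem:1}
The first tuning of \cite{source} is
\begin{itemize}
\item $\epsilon_t=0$,
\item $\phi_{t,m}=l_{t,m}-\sum_{m'}p_{t,m'}l_{t,m'}$,
\item $\eta_t=\min(\sqrt{W/V_t},\,W/D_t,\,1/\Phi_t)$,
\end{itemize}
where $\Phi_t=-\min_{t'\le t}\min_m\phi_{t',m}$. (The minus sign is missing in \cite{source}; without it, the rate would be negative.)
\end{remark}

\begin{theorem}\label{thm:1}
With the tuning of Remark~\ref{rem:1},
\begin{align*}
R_T\le2\max(1,W)\max_{t\le T}\Delta_t+2\sqrt{W\sum_{t=1}^T\Delta_t^2}.
\end{align*}
\end{theorem}
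\begin{proof}
Apply Lemma~\ref{lem:tuned} with $B_t=\max(D_t/W,\Phi_t)$. Both $D_T$ and $\Phi_T$ are at most $\max_t\Delta_t$. Also, $v_t$ is the variance of a variable with range at most $\Delta_t$, so $V_T\le Q/4$.
\end{proof}

The next tuning removes the first term of this bound.

\begin{remark}\label{rem:2}
The second tuning of \cite{source} is
\begin{itemize}
\item $\epsilon_t=0$,
\item $\phi_{t,m}=l_{t,m}-\min_{m'}l_{t,m'}$,
\item $\eta_t=\min(\sqrt{W/V_t},\,W/D_t)$.
\end{itemize}
\end{remark}

\begin{theorem}\label{thm:2}
With the tuning of Remark~\ref{rem:2},
\begin{align*}
R_T\le6\sqrt{W\sum_{t=1}^T\Delta_t^2}.
\end{align*}
If $W\ge1$, the constant $6$ can be replaced by $4$.
\end{theorem}
\begin{proof}
Since $\phi_t\ge0$, Lemma~\ref{lem:tuned} applies with $B_t=D_t/W$. From $V_T\le Q$ and $D_T\le\sqrt Q$, we get
\begin{align*}
R_T\le2\big(1+\max(1,W^{-1/2})\big)\sqrt{WQ},
\end{align*}
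which settles $W\ge1/4$.

Smaller $W$ is degenerate. Indeed, $W<\log2$ forces $N=1$. Then $p_{t,s_t}=1$ for $t<T$, and $p_{T,s_T}\ge\Tau(\lambda_T|\lambda_{T-1})\ge e^{-W}\ge1-W$. Thus $R_T\le W\Delta_T\le\sqrt{WQ}$.
\end{proof}

\begin{corollary}
With the tuning of Remark~\ref{rem:2}, if $\Delta_t\le\Delta$ for all $t$, then $R_T\le6\Delta\sqrt{WT}$.
\end{corollary}
\begin{proof}
Use $Q\le T\Delta^2$ in Theorem~\ref{thm:2}.
\end{proof}

\section{Bandit Feedback Setting}\label{sec:bandit}
Here the previously observed loss serves as a baseline. For the first round, fix any vector $l_0$ and any arm $i_0$. Let $\tilde\Delta_t\ge\Delta_t$ be the range of the $2M$ entries of $l_{t-1}$ and $l_t$, and let $\tilde\Delta'_1\ge\dots\ge\tilde\Delta'_T$ be these ranges in decreasing order.

\begin{remark}\label{rem:3}
The bandit tuning of \cite{source} is
\begin{itemize}
\item $\epsilon_t=\min(1/2,\sqrt{MW/t})$,
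\item $\phi_{t,m}=\mathbf{1}\{i_t=m\}\,(l_{t,m}-l_{t-1,i_{t-1}})/q_{t,m}$,
\item $\eta_t=\min(\sqrt{W/V_t},\,1/D_t)$.
\end{itemize}
We take $W\ge1$, which \cite{source} assumes implicitly by requiring $\eta_td_t\le W$ of this tuning. Remark~\ref{rem:small} treats smaller $W$.
\end{remark}

\begin{theorem}\label{thm:3}
With the tuning of Remark~\ref{rem:3},
\begin{align*}
R_T\le12\,MW\sum_{\tau=1}^{k}\tilde\Delta'_\tau,\qquad k=\Big\lceil\sqrt{\tfrac{T}{MW}}\Big\rceil.
\end{align*}
\end{theorem}
\begin{proof}
The vector $\phi_t$ has at most one nonzero entry, so
\begin{align*}
d_t=|\phi_{t,i_t}|\le\tilde\Delta_t/q_{t,i_t}.
\end{align*}
Assumption~\ref{ass:tuning} therefore holds with $B_t=D_t$ and $\mu_t=l_{t-1,i_{t-1}}$, and Lemma~\ref{lem:tuned} gives
\begin{align}
R_T\le4\,\E\sqrt{WV_T}+2W\,\E D_T+\sum_{t=1}^T\epsilon_t\tilde\Delta_t.\label{eq:three}
\end{align}
Cut the ranges at $\theta=\tilde\Delta'_k$. With $b_t=\max(\tilde\Delta_t-\theta,0)$,
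\begin{align*}
\tilde\Delta_t\le\theta+b_t,\qquad H\triangleq\sum_{\tau=1}^k\tilde\Delta'_\tau=k\theta+\sum_{t=1}^Tb_t.
\end{align*}
We bound each term of \eqref{eq:three} using $\E_t[1/q_{t,i_t}]=M$, $\sqrt{MWT}\le MWk$ and $MW\ge1$.

First, $p_{t,m}\le2q_{t,m}$ gives $v_t\le2\tilde\Delta_t^2/q_{t,i_t}$, so $\E v_t\le2M(\theta+b_t)^2$. By Jensen's inequality and the triangle inequality,
\begin{align*}
\E\sqrt{WV_T}\le\sqrt{2MW}\Big(\theta\sqrt T+\sum_tb_t\Big)\le\sqrt2\,MWH.
\end{align*}
Second, $q_{t,m}\ge\epsilon_T/M\ge1/(2kM)$ gives $d_t\le2kM\theta+b_t/q_{t,i_t}$, so
\begin{align*}
\E D_T\le2kM\theta+\E\sum_t\frac{b_t}{q_{t,i_t}}\le2MH.
\end{align*}
Third, $\sum_t\epsilon_t\le2\sqrt{MWT}$ gives
\begin{align}
\sum_t\epsilon_t\tilde\Delta_t\le2MWk\theta+\sum_tb_t\le2MWH.\label{eq:explore}
\end{align}
Altogether, $R_T\le(4\sqrt2+6)MWH\le12MWH$.
\end{proof}

\begin{corollary}
With the tuning of Remark~\ref{rem:3}, if $\tilde\Delta_t\le\tilde\Delta$ for all $t$, then $R_T\le24\tilde\Delta\sqrt{MWT}$.
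\end{corollary}
\begin{proof}
If $T\ge MW$, use $k\le2\sqrt{T/(MW)}$ in Theorem~\ref{thm:3}. Otherwise, $R_T\le T\tilde\Delta\le\tilde\Delta\sqrt{MWT}$.
\end{proof}

\begin{remark}\label{rem:small}
Theorem~\ref{thm:3} holds with constant $17$ whenever $MW\ge1$. For $1/2\le W<1$, use Lemma~\ref{lem:main} with $A=1\le2W$, which multiplies the first two terms of \eqref{eq:three} by at most $3/2$. For $W<1/2$, the degenerate case in the proof of Theorem~\ref{thm:2} and \eqref{eq:explore} give $R_T\le W\Delta_T+2MWH\le3MWH$.

Some lower bound on $MW$ is necessary. Take $M=2$, $W\le1/8$, $T=\lceil1/W\rceil$ and a single class that always recommends arm $1$. Let all losses be zero except $l_{1,2}=1$. Exploration alone then gives $R_T=\sqrt{W/2}$, while $MWH\le4W$.
\end{remark}

\end{document}
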